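# The Arithmetic Complexity of the Godambe Information for Inversion-Free Estimation on a Regular Grid

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a stationary Gaussian process observed at $n$ grid points, the inversion-free estimating equations of Anitescu, Chen, and Stein can be evaluated in $O(n\log n)$ operations. Their standard errors require the trace of a product of four multilevel Toeplitz matrices, for which those authors give an $O(n^2\log n)$ method. We determine the exponent of this computation, in exact arithmetic, for complete rectangular grids of any fixed dimension. Divide the coordinate axes into two groups so that the smaller of the two subgrids has as many points as possible, and call this number $b$. We prove that the Godambe information can be computed from the covariances at the grid lags in $n^{1+o(1)}b^{\omega-2}$ operations, where $\omega$ is the exponent of matrix multiplication. We also prove that a constant multiple of $nb^{\omega-2}$ operations is necessary for any arithmetic program that is valid on an open set of covariances, even when the only parameter is a scale factor. On cubic grids of dimension at least two, nearly linear cost is therefore possible if and only if $\omega=2$. With ordinary matrix multiplication, our algorithm costs $O(n^{3/2})$ in every fixed dimension. On square planar grids, the cumulants of the estimating equations of each fixed higher order have the same exponent as the variance.

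## 1 Introduction

Likelihood calculations for large Gaussian data sets are expensive, and covariance parameters are often estimated from cheaper unbiased equations. The resulting estimates still need standard errors. These can cost much more than the estimates themselves, and we ask here how much more they must cost.

Let $\boldsymbol y\sim N(\mathbf 0,K(\boldsymbol\theta))$, with $\boldsymbol y\in\mathbb R^n$ and $\boldsymbol\theta\in\mathbb R^p$, and write $K_i=\partial K/\partial\theta_i$. Anitescu *et al.* (2017) proposed the equations

$$g_i(\boldsymbol\theta):=\boldsymbol y^TK_i\boldsymbol y-\operatorname{tr}(K_iK)=0,\qquad i=1,\dots,p,\tag{1}$$

which involve no linear solves. Their asymptotic theory was developed by Keshavarz *et al.* (2016, 2019). Standard errors are obtained from the Godambe information matrix

$$\mathcal E=\Lambda\Gamma^{-1}\Lambda,\qquad \Lambda_{ij}=-\operatorname{tr}(K_iK_j),\qquad \Gamma_{ij}=2\operatorname{tr}(K_iKK_jK).\tag{2}$$

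For a stationary process on a regular grid, $K$ and the $K_i$ are multilevel Toeplitz. Anitescu *et al.* compute $\Lambda$ in $O(n)$ operations. For $\Gamma$ they report no exact method cheaper than $O(n^2\log n)$, and they turn to the stochastic trace estimator of Hutchinson (1990). The same obstacle arises for the debiased Whittle likelihood (Guillaumin *et al.*, 2022), where the exact diagonal-by-diagonal variance calculation of Simons *et al.* (2026) uses $n$ fast Fourier transforms of size $n$.

The best exact method known to us comes from displacement rank (Kailath *et al.*, 1979). For time series it yields such traces in $O(n\log n)$ operations, and related traces are computed this way in the software of Ling and Lysy (2017). Applied blockwise along one axis of a $d$-dimensional cubic grid, it reduces the trace to $O(n^{1-1/d})$ matrix-vector products. We regard the resulting $O(n^{2-1/d}\log n)$ bound as known. Its exponent approaches 2 as the dimension grows.

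Other approaches are approximate. Szegő-type formulas replace the trace by an integral of spectral densities, with an error that depends on their regularity (Ginovyan *et al.*, 2014). For time series with piecewise smooth spectra, low-rank corrections in the Fourier domain can reach machine precision (Geoga, 2024). As for lower bounds, Ye and Lim (2018) determined the bilinear complexity of a multilevel Toeplitz matrix-vector product, which is linear in $n$. We know of no earlier lower bound for (2) beyond the size of the input.

We show that the exact computation of (2) is a matrix multiplication problem. It reduces to a batch of small dense products, and it also contains such a batch. The two reductions give the same exponent for every shape of grid.

We state the results in §2, explain the mechanism in §3, and work out particular grids in §4. The proofs are in Appendices A–C.

## 2 Complexity of the Godambe Information

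Fix $d$, and consider the grid $\Omega=\prod_{\ell=1}^d\{0,\dots,n_\ell-1\}$, where $n_\ell\ge2$ and $n=n_1\cdots n_d$. A $d$-level Toeplitz matrix $A=[a(\boldsymbol x-\boldsymbol x')]_{\boldsymbol x,\boldsymbol x'\in\Omega}$ is given by its lag array $a$. We call $A$ *fully symmetric* if $a$ is even in each coordinate separately, in which case $a$ has $n$ free entries. Define

$$b=\max_{S\subseteq\{1,\dots,d\}}\min\{n_S,\ n/n_S\},\qquad n_S=\prod_{\ell\in S}n_\ell.\tag{3}$$

Thus $1\le b\le\sqrt n$, and $b=N^{\lfloor d/2\rfloor}$ for a cube of side $N$.

A *program* is a fixed sequence of additions, subtractions, multiplications, and divisions, applied to the lag arrays and to complex constants that may depend on the grid. Its cost is the number of operations. The exponent $\omega$ is the infimum of the $\tau$ for which $r\times r$ matrices can be multiplied at cost $O(r^\tau)$. It is known that $2\le\omega<2.372$ (Alman *et al.*, 2025), and a recent preprint gives $\omega\le9/4$ (OpenAI, 2026). Our proofs do not depend on its value. Throughout, $\tau$ is a fixed number with $\omega<\tau\le3$, and implied constants may depend on $d$ and $\tau$.

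**Theorem 1.** *For any four $d$-level Toeplitz matrices on $\Omega$, the trace $\operatorname{tr}(A_1A_2A_3A_4)$ can be computed exactly at cost*

$$O\left(\min\left\{n\,b^{\tau-2}\log^{d+1}n,\ \ n^{\tau/2}\right\}\right).$$

*For fixed $p$, the same bound holds for $\Gamma$ and, when $\Gamma$ is invertible, for $\mathcal E$.*

*Proof.* See Appendix A. □

For the converse we use the scale model $K(\theta)=\theta A$ at $\theta=1$. Here

$$\hat\theta=\frac{\boldsymbol y^TA\boldsymbol y}{\operatorname{tr}A^2},\qquad \Gamma=2\operatorname{tr}A^4,\qquad \operatorname{var}(\hat\theta)=\mathcal E^{-1}=\frac{2\operatorname{tr}A^4}{(\operatorname{tr}A^2)^2}.\tag{4}$$

**Theorem 2.** *There is a constant $c_d>0$, depending only on $d$, with the following property. Every program that computes $\Gamma$ or $\mathcal E$ in (4), for all $A$ in some nonempty open set of real fully symmetric $d$-level Toeplitz matrices on $\Omega$, has cost at least*

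$$c_d\,n\,b^{\omega-2}.$$

*Proof.* See Appendix B. □

The open set may be an arbitrarily small neighborhood of the identity. Its members are then covariance matrices of stationary processes with nearly constant spectral density, and the estimator is nearly efficient. Good conditioning therefore does not lower the exact cost.

Corrections to the normal approximation use higher cumulants. A joint cumulant of order $r\ge2$ of the $g_i$ is a fixed linear combination of traces $\operatorname{tr}(K_{i_1}K\cdots K_{i_r}K)$. In the plane, these longer products have the same exponent.

**Theorem 3.** *Fix $m\ge4$ and $\epsilon>0$. On an $N\times N$ grid, the trace of a product of $m$ two-level Toeplitz matrices can be computed exactly at cost $O(N^{\omega+\epsilon})$. Every program that computes $\operatorname{tr}A^m$ on an open set as in Theorem 2 has cost at least $cN^\omega$, where $c>0$ depends only on $m$.*

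*Proof.* See Appendix C. □

**Unknown mean parameters.** Suppose the mean lies in the span of the $m_0$ orthonormal columns of $U$, and put $\Pi=I_n-UU^T$. Applying (1) to $\Pi\boldsymbol y$ gives $\Gamma_{ij}=2\operatorname{tr}(\Pi K_i\Pi K\Pi K_j\Pi K)$. Replace the four copies of $\Pi$ by $I_n$, one at a time. Each replacement changes the trace by $\operatorname{tr}(U^TMU)$, where $M$ is a product of four Toeplitz matrices and at most three copies of $\Pi$. The matrix $\Lambda$ is treated likewise. Theorem 1 thus extends to this case at an additional cost of $O(m_0n\log n+m_0^2n)$.

## 3 Computational Considerations

**Why four factors are different.** In one dimension, the trace of a product of Toeplitz matrices of order $N$ is a sum over closed walks whose steps are the lags $k_i$. A walk of range $R$ has weight $(N-R)_+$, the number of its translates that fit in the grid. This viewpoint goes back to Kac (1954).

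With two or three steps, $R=\frac12\sum|k_i|<N$. The weight is then a sum of functions of single lags. In any fixed dimension the trace is therefore a bounded sum of convolutions and costs $O(n\log n)$.

With four steps, the weight also depends nonlinearly on $k_1+k_2$ and on $k_2+k_3$, although never on both in the same term. The first kind of term pairs the factors as $(1,2),(3,4)$, and the second as $(2,3),(4,1)$. Either pairing alone can be handled by convolutions. On a multidimensional grid, however, one group of axes can use the first pairing while the other group uses the second. The two groups then behave as the row and column indices of unstructured matrices, which explains (3).

**Tools.** The upper bound splits a comparison of two integers at their first differing binary digit, as in multidimensional divide-and-conquer (Bentley, 1980). It passes from one level to several by Kronecker products, as in Ye and Lim (2018). The lower bound isolates the crossed pairing by finite differences and then applies theorems of Strassen (1973), Baur and Strassen (1983), and Schönhage (1981). Theorem 3 contracts a tensor network by fast matrix multiplication, a technique studied in general by Austrin *et al.* (2022).

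**Finite accuracy.** The reduction behind Theorem 2 also applies to sufficiently accurate approximations.

**Corollary 1.** *For large $N$, the triangles of any graph on $\lfloor N/300\rfloor$ vertices can be counted, with $O(N^2)$ additional arithmetic operations, from 256 values of $\Gamma$ in (4) on an $N\times N$ grid. Each value is needed only to relative error $n^{-6}$, and each covariance matrix has condition number at most 2.*

*Proof.* See Appendix B. □

**Other estimators.** Theorem 1 gives the covariance of any two Toeplitz quadratic forms in $\boldsymbol y$. On a complete untapered grid, the Whittle and debiased Whittle scores are, up to additive constants, quadratic forms with multilevel circulant matrices. The theorem therefore covers their exact sandwich variances as well. It also applies after difference filtering, which leaves a stationary process on a slightly smaller grid.

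## 4 Examples

For a cubic grid, Theorems 1 and 2 show that the optimal exponent of $n$ is

$$1+(\omega-2)\,\frac{\lfloor d/2\rfloor}{d}.$$

Table 1 compares it with those of the earlier methods.

Table 1: Exponent of $n$ in the cost of $\Gamma$ on a cubic grid.

| Method | $d=2$ | $d=3$ | $d=4$ | $d=5$ |
|---|---|---|---|---|
| Column by column | 2 | 2 | 2 | 2 |
| Displacement rank | 3/2 | 5/3 | 7/4 | 9/5 |
| Theorem 1, ordinary multiplication | 3/2 | 4/3 | 3/2 | 7/5 |
| Theorem 1, using $\omega\le9/4$ | 9/8 | 13/12 | 9/8 | 11/10 |
| Optimal | $\omega/2$ | $(\omega+1)/3$ | $\omega/2$ | $(2\omega+1)/5$ |

In the plane, the improvement in the exponent over displacement rank requires fast matrix multiplication. For $d\ge3$, ordinary multiplication already gives one.

The shape of the grid matters more than its dimension. If $\omega>2$, an $N\times N\times N$ grid is asymptotically cheaper than a square with the same number of points. A space-time grid of size $N\times N\times N^2$, on the other hand, has $b=\sqrt n$ and the same exponent as the square. An $n_1\times n_2$ strip with $n_1\le n_2$ costs $n_2n_1^{\omega-1}$, up to a factor $n^{o(1)}$.

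## 5 Conclusions

On a complete rectangular grid of fixed dimension, the exact Godambe information of the inversion-free equations has arithmetic complexity $nb^{\omega-2}$, up to a factor $n^{o(1)}$. The exponent never exceeds $\omega/2$, however large the dimension. On square planar grids, the higher cumulants have the same exponent as the variance.

The results have limitations. The constants grow exponentially with $d$, and we have neither implemented the algorithms nor analyzed their rounding errors. The lower bound concerns programs that accept general lag arrays. It does not exclude faster methods for special kernels, such as separable ones, or stochastic estimates of moderate accuracy. Grids with arbitrary missing sites, and higher cumulants in three or more dimensions, are not covered.

## A Algorithm for Four Toeplitz Factors

We begin with one-level matrices of order $N$, whose lag sequences are extended by zero to $|k|\ge N$. Grouping the terms of the trace by their lags gives

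$$\operatorname{tr}(A_1\cdots A_m)=\sum_{k_1+\dots+k_m=0}W(k_1,\dots,k_m)\prod_{i=1}^ma_i(k_i),\qquad W=(N-R)_+.\tag{5}$$

Here $R=\max_i x_i-\min_i x_i$ for any integers with $x_i-x_{i+1}=k_i$, the indices being taken modulo $m$.

To pass to $d$ levels we use the following *product principle*. If every lag array is an outer product of $d$ sequences, then every $A_i$ is a Kronecker product, and the trace is a product of $d$ one-level traces. Outer products span all arrays. We may therefore choose, for each axis, an identity between multilinear forms, and take the tensor product of these identities. Linear maps of the arguments are then applied along each axis in turn.

For $r\times t$ arrays $z_i$, with indices starting at zero, define

$$G_{r,t}(z_1,z_2,z_3,z_4)=\sum_{\xi<t}\Big(\sum_{I<r}z_1(I,\xi)z_2(I,\xi)\Big)\Big(\sum_{J<r}z_3(J,\xi)z_4(J,\xi)\Big),$$

and let $G'_{r,t}(z_1,z_2,z_3,z_4)=G_{r,t}(z_2,z_3,z_4,z_1)$. Take the tensor product of $G_{r_\ell,t_\ell}$ over $\ell\in S$ and $G'_{r_\ell,t_\ell}$ over $\ell\notin S$. With $r=\prod_{\ell\in S}r_\ell$, $s=\prod_{\ell\notin S}r_\ell$, and $t=\prod_\ell t_\ell$, the result is

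$$\sum_{\xi<t}\ \sum_{I,J<r}\ \sum_{I',J'<s}Z_{1\xi}(I,J')Z_{2\xi}(I,I')Z_{3\xi}(J,I')Z_{4\xi}(J,J')=\sum_{\xi<t}\operatorname{tr}\big(Z_{1\xi}^TZ_{2\xi}Z_{3\xi}^TZ_{4\xi}\big),\tag{6}$$

where the $Z_{i\xi}$ are $r\times s$ matrices.

**Lemma 1.** *Let $k_1+k_2+k_3+k_4=0$ and $|k_i|<N$. Put $u=k_1+k_2$, $v=k_2+k_3$, and $\sigma=\sum|k_i|$. Let $\chi=1$ if the $k_i$ are nonzero and alternate in sign, and $\chi=0$ otherwise. Then*

$$W=N-\frac\sigma2+\chi\left(\frac\sigma4-\frac{|u|}2-\frac{|v|}2\right)+(|u|-N)_++(|v|-N)_+.\tag{7}$$

*Proof.* The six distances between the $x_i$ are $|k_1|,\dots,|k_4|,|u|,|v|$, and $R$ is the largest of them. Since $u-v=k_1-k_3$ and $u+v=k_2-k_4$,

$$|u|+|v|=\max\{|k_1-k_3|,\ |k_2-k_4|\}<2N.\tag{8}$$

Thus at most one of $|u|,|v|$ exceeds $N$, and $(R-N)_+=(|u|-N)_++(|v|-N)_+$.

If $\chi=0$, the nonzero steps change sign at most twice around the cycle. The walk then moves monotonically from its minimum to its maximum and back, so $R=\sigma/2$.

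If $\chi=1$, each of $u,v$ is a sum of two numbers of opposite sign, so $R=\max|k_i|$. Moreover, $|k_1|+|k_3|=|k_2|+|k_4|=\sigma/2$. By (8), it follows that $R=\sigma/4+(|u|+|v|)/2$.

Substitution in $W=N-R+(R-N)_+$ gives (7). □

**Lemma 2.** *Let $c\in\{-2N,0,N\}$, and let $M$ be the power of two with $6N\le M<12N$. For each power of two $1\le L<M$ there are linear maps $a_i\mapsto z_i^L$, each of cost $O(N\log N)$, such that*

$$\sum_{\substack{k_1+k_2+k_3+k_4=0\\ k_1+k_2>c}}\ \prod_{i=1}^4a_i(k_i)=\sum_LG_{M/L,\,4L}(z_1^L,z_2^L,z_3^L,z_4^L).$$

*Proof.* For $|k_1|,|k_2|<N$, the integers $P=k_1+3N$ and $P'=c-k_2+3N$ lie in $[0,M)$. The condition $k_1+k_2>c$ says that $P>P'$. Considering the most significant binary digit at which they differ, we see that this holds exactly when

$$P=2IL+L+\alpha,\qquad P'=2IL+\beta,\qquad 0\le\alpha,\beta<L,$$

for a power of two $L<M$ and an integer $I\ge0$. The representation is unique.

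Given $L$, write $k_3=JL+\gamma-3N$ with $0\le\gamma<L$, and define $\delta$ by $k_4=3N-c-JL-\delta$. Then

$$k_1+k_2+k_3+k_4=L+\alpha-\beta+\gamma-\delta.$$

This vanishes only if $0\le\delta<3L$. For $\delta$ in that range its absolute value is less than $3L$, so it vanishes if and only if it is divisible by $4L$. With $\zeta=e^{2\pi\mathrm i/(4L)}$, $0\le I,J<M/L$, and $0\le\xi<4L$, set

$$\begin{aligned}
z_1^L(I,\xi)&=\frac1{4L}\sum_{\alpha<L}a_1(2IL+L+\alpha-3N)\,\zeta^{\xi(L+\alpha)},\\
z_2^L(I,\xi)&=\sum_{\beta<L}a_2(c+3N-2IL-\beta)\,\zeta^{-\xi\beta},\\
z_3^L(J,\xi)&=\sum_{\gamma<L}a_3(JL+\gamma-3N)\,\zeta^{\xi\gamma},\\
z_4^L(J,\xi)&=\sum_{\delta<3L}a_4(3N-c-JL-\delta)\,\zeta^{-\xi\delta}.
\end{aligned}$$

Summation over $\xi$ imposes the divisibility condition, which proves the identity. Each map consists of $M/L$ fast Fourier transforms of length $4L$. □

**Proof of Theorem 1.** For $c\in\{0,N\}$ we have

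$$(|u|-c)_+=(u-c)\mathbf 1[u>c]+(-u-c)\mathbf 1[-u>c],$$

and similarly for $v$. Also $1=\mathbf 1[u>-2N]$. The quantities $u,v,\sigma$ are sums of functions of single lags, and $\chi$ is a sum of two products of such functions. Hence (7) is a sum of boundedly many terms

$$f_1(k_1)f_2(k_2)f_3(k_3)f_4(k_4)\,\mathbf 1[w>c],\qquad w\in\{u,-u,v,-v\},\quad c\in\{-2N,0,N\}.$$

Absorb $f_i$ into $a_i$. Reflect the sequences if $w$ carries a minus sign, and rotate their labels if $w=\pm v$. Lemma 2 then expresses the one-level trace as a sum of forms $G$ and $G'$, with boundedly many for each scale $L$.

By the product principle, the $d$-level trace is a sum of expressions (6), with boundedly many for each tuple $(L_1,\dots,L_d)$. In each of them,

$$r=\prod_{\ell\in S}\frac{M_\ell}{L_\ell},\qquad s=\prod_{\ell\notin S}\frac{M_\ell}{L_\ell},\qquad t=\prod_\ell4L_\ell,\qquad rst=O(n).$$

There are $O(\log^dn)$ tuples, and forming the matrices for one expression costs $O(n\log n)$.

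If $r\le s$, evaluate (6) by forming the $r\times r$ products $Z_{2\xi}Z_{3\xi}^T$ and $Z_{4\xi}Z_{1\xi}^T$. Otherwise form $Z_{1\xi}^TZ_{2\xi}$ and $Z_{3\xi}^TZ_{4\xi}$. Cutting the factors into square blocks gives a cost of $O(rs\min\{r,s\}^{\tau-2})$ for each $\xi$, and hence $O(n\min\{r,s\}^{\tau-2})$ for each expression.

By (3), $\min\{r,s\}\le12^db$, which gives the first bound. We also have

$$\min\{r,s\}\le\left(\frac{12^dn}{L_1\cdots L_d}\right)^{1/2}.$$

Since $\tau>2$, the sums over the $L_\ell$ are geometric. The total is then $O(n^{\tau/2}+n\log^{d+1}n)=O(n^{\tau/2})$. Finally, $\Lambda$ is the special case in which two factors equal $I_n$. □

## B Proof of Theorem 2

A multiplication is *nonscalar* if neither operand is a constant. We use four classical facts over $\mathbb C$, all proved in Bürgisser *et al.* (1997).

- **(F1)** A polynomial of degree four computed at cost $C$ can be computed without divisions using $O(C)$ nonscalar multiplications (Strassen, 1973).
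- **(F2)** If a polynomial can be computed with $C$ nonscalar multiplications, all its first partial derivatives can be computed together with at most $3C$ (Baur and Strassen, 1983).
- **(F3)** A bilinear map computed with $C$ nonscalar multiplications has tensor rank at most $2C$ (Strassen, 1973).
- **(F4)** The bilinear map consisting of $t$ independent products of $r\times r$ matrices has tensor rank at least $tr^\omega$ (Schönhage, 1981).

The next lemma recovers $G_{r,t}$ from traces of symmetric Toeplitz matrices, and cancels one unwanted ordering of the factors. Put $w_{-2}=w_1=1$ and $w_{-1}=w_0=-1$, so that $\sum_jw_j=\sum_jjw_j=0$.

**Lemma 3.** *Let $N\ge300rt$. For $j\in\{-2,-1,0,1\}$ there are linear maps $z_i\mapsto A_i^{(j)}$, from $r\times t$ arrays to complex symmetric Toeplitz matrices of order $N$, such that*

$$\sum_jw_j\operatorname{tr}\big(A_1^{(j)}A_2^{(j)}A_3^{(j)}A_4^{(j)}\big)=-16t\,G_{r,t}(z_1,z_2,z_3,z_4),\tag{9}$$

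$$\sum_jw_j\operatorname{tr}\big(A_1^{(j)}A_3^{(j)}A_2^{(j)}A_4^{(j)}\big)=0.\tag{10}$$

*Proof.* Let $\Delta=8t$, $\rho=3r\Delta$, and $Q=3\rho$. For $0\le I,I^*,J,J^*<r$, consider the lags

$$\begin{aligned}
k_1&=2Q+2\Delta I+\alpha,&& t\le\alpha<2t,\\
k_2&=-2Q-2\Delta I^*+\beta+j\Delta,&&0\le\beta<t,\\
k_3&=Q+2\Delta J+\gamma-j\Delta,&&0\le\gamma<t,\\
k_4&=-Q-2\Delta J^*-\delta,&&0\le\delta<4t.
\end{aligned}$$

They lie within $\rho$ of $2Q,-2Q,Q,-Q$, respectively. With $\zeta=e^{2\pi\mathrm i/t}$, define even sequences by

$$a_1(\pm k_1)=\frac1t\sum_{\xi<t} z_1(I,\xi)\zeta^{-\xi\alpha},\qquad a_2(\pm k_2)=\frac1t\sum_{\xi<t} z_2(I^*,\xi)\zeta^{-\xi\beta},$$

$$a_3(\pm k_3)=\frac1t\sum_{\xi<t} z_3(J,\xi)\zeta^{-\xi\gamma},\qquad a_4(\pm k_4)=\sum_{\xi<t} z_4(J^*,\xi)\zeta^{\xi\delta},$$

with all other entries zero. The values do not depend on $j$. Only their positions do.

We first find the signs $\eta_i=\pm1$ for which $\sum\eta_ik_i$ can vanish. This sum is within $4\rho$ of $2Q(\eta_1-\eta_2)+Q(\eta_3-\eta_4)$. The latter has absolute value at least $6\rho$ unless $\eta_1=\eta_2$ and $\eta_3=\eta_4$. Moreover,

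$$k_1+k_2-k_3-k_4\equiv\alpha+\beta-\gamma+\delta\pmod\Delta,$$

and the right side lies in $[1,7t)$. Hence all four signs are equal. The two choices contribute equally to (5), so we take $\eta_i=1$ and double the result. The condition $\sum k_i=0$ is then equivalent to

$$\delta=\alpha+\beta+\gamma,\qquad I-I^*=J^*-J,\tag{11}$$

which does not involve $j$.

In the ordering $(1,3,2,4)$, the signs of the lags are $+,+,-,-$. Thus $R=k_1+k_3\le11\rho=264rt<N$. The weight $N-k_1-k_3$ is affine in $j$, which proves (10).

In the ordering $(1,2,3,4)$, the signs alternate, and $|k_1|,|k_2|\ge5\rho>|k_3|,|k_4|$. Thus $R=\max\{k_1,-k_2\}<N$, and

$$W=N+k_2-(u_0+j\Delta)_+,\qquad u_0=2\Delta(I-I^*)+\alpha+\beta.$$

If $I\ne I^*$, then $u_0\ge2\Delta$ or $u_0\le-\Delta$. In either case $W$ is affine on the four values of $j$, so $\sum_jw_jW=0$. If $I=I^*$, then $0<u_0<\Delta$, and

$$\sum_jw_jW=-(u_0+\Delta)+u_0=-\Delta.$$

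By (11), the surviving terms have $I=I^*$, $J=J^*$, and $\delta=\alpha+\beta+\gamma$. This value of $\delta$ is always in its allowed range. Each of $\alpha,\beta,\gamma$ runs over a complete residue system modulo $t$, so Fourier inversion gives

$$\sum_{\alpha,\beta,\gamma}\prod_{i=1}^4a_i(k_i)=\sum_{\xi<t} z_1(I,\xi)z_2(I,\xi)z_3(J,\xi)z_4(J,\xi).$$

Summing over $I,J$ and multiplying by $-2\Delta=-16t$ proves (9). □

**Proof of Theorem 2.** Let the program have cost $C$. Since it is correct on an open set, it computes $\Gamma$ or $\mathcal E$ as a rational function of the lag array.

Start from $A=I_n$, and slightly perturb one free entry at a nonzero lag. Then $\operatorname{tr}A^2>n$, and $A^2$ is not a multiple of $I_n$. The Cauchy–Schwarz inequality gives $\Gamma>2n$ and $\mathcal E<n/2$, whereas both are equalities at $I_n$. Both functions thus depend on at least $n-1$ inputs, and

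$$C\ge\max\{1,n-2\}\ge n/3.\tag{12}$$

Since $\operatorname{tr}A^2$ costs $O(n)$, in either case $F(A)=\operatorname{tr}A^4$ can be computed at cost $O(C)$. By (F1), it can be computed without divisions, and hence for all complex fully symmetric $A$, using $O(C)$ nonscalar multiplications.

For symmetric matrices, polarization gives

$$\begin{aligned}\Phi&:=\frac1{16}\sum_{\eta\in\{\pm1\}^4}\eta_1\eta_2\eta_3\eta_4\,F\Big(\sum_i\eta_iA_i\Big)\\&=8\big[\operatorname{tr}(A_1A_2A_3A_4)+\operatorname{tr}(A_1A_3A_2A_4)+\operatorname{tr}(A_1A_2A_4A_3)\big].\end{aligned}\tag{13}$$

Let $S$ attain the maximum in (3). Let $\mu_\ell$ be the largest power of two not exceeding $\max\{1,n_\ell/300\}$, so that $\mu_\ell\ge n_\ell/600$. Put

$$r=\min\Big\{\prod_{\ell\in S}\mu_\ell,\ \prod_{\ell\notin S}\mu_\ell\Big\}\ge600^{-d}b.$$

If $r=1$, then $b\le600^d$ and (12) proves the theorem. Assume $r\ge2$. As all these numbers are powers of two, we can factor $\mu_\ell=r_\ell t_\ell$ so that $\prod_{\ell\in S}r_\ell=\prod_{\ell\notin S}r_\ell=r$. Then $t=\prod_\ell t_\ell\ge600^{-d}n/r^2$.

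We choose a linear map for each axis.

- If $\mu_\ell=1$, map the scalar $z_i$ to $z_i$ times the identity. Every ordering gives the trace $n_\ell z_1z_2z_3z_4$.
- If $\mu_\ell\ge2$ and $\ell\in S$, use Lemma 3 with parameters $r_\ell,t_\ell$. The first ordering in (13) gives a nonzero multiple of $G_{r_\ell,t_\ell}$, and the second gives zero.
- If $\mu_\ell\ge2$ and $\ell\notin S$, use Lemma 3 with the labels $(1,2,3,4)$ replaced by $(2,3,4,1)$. The first ordering gives a nonzero multiple of $G'_{r_\ell,t_\ell}$. The ordering $(2,4,3,1)$, which is a rotation of the third one in (13), gives zero.

Because $r\ge2$, each of the last two cases occurs. By the product principle, a signed sum of at most $4^d$ values of $\Phi$ is therefore a nonzero multiple of (6) with $s=r$. Setting every $Z_{4\xi}$ equal to the identity leaves

$$\sum_{\xi<t}\operatorname{tr}\big(Z_{1\xi}^TZ_{2\xi}Z_{3\xi}^T\big).$$

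Linear substitutions need no nonscalar multiplications, so $O(C)$ of them suffice for this polynomial. Its derivatives with respect to the entries of the $Z_{3\xi}$ are the entries of the $t$ independent products $Z_{1\xi}^TZ_{2\xi}$. By (F2)–(F4), $tr^\omega=O(C)$, with a constant depending only on $d$. Since $2\le\omega\le3$,

$$tr^\omega\ge600^{-d}nr^{\omega-2}\ge600^{-2d}nb^{\omega-2},$$

and the theorem follows. □

**Proof of Corollary 1.** Use Lemma 3 on the first axis and its rotated version on the second, with $t=1$ and $r=\lfloor N/300\rfloor$. Let $Z_1=Z_2=Z_3=Z$ be the adjacency matrix of the graph, and let $Z_4$ be the identity. A signed sum of 16 values of $\Phi$ then equals $8\cdot16^2\operatorname{tr}Z^3$, and $\operatorname{tr}Z^3$ is six times the number of triangles.

All the lag arrays have entries in $\{0,1\}$, and there are fewer than $4n$ lags. With $\lambda=1/(48n)$, the matrices $I_n+\lambda\sum_i\eta_iA_i$ are therefore stationary covariance matrices with spectrum in $[2/3,4/3]$. Using them as the arguments of $F$ in (13) gives $\lambda^4\Phi$, because the signed sum removes all terms of degree less than four in $\eta$.

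There are $16\cdot16$ values of $F$, each of size $O(n)$. Relative errors of $n^{-6}$ thus produce an error $O(\lambda^{-4}n^{-5})=O(1/n)$ in the integer $\operatorname{tr}Z^3$. For large $N$, rounding recovers it. □

## C Proof of Theorem 3

Fix an integer $D\ge1$. In this appendix, constants may also depend on $m$ and $D$. Let $B=\lceil N^{1/D}\rceil$, and let $q$ be the power of two with $4mB\le q<8mB$. Then $q^D=O(N)$.

Arrange the $m$ factors on a cycle, with *site* $i$ between factors $i-1$ and $i$. A *profile* is a vector $h\in\{0,\dots,D\}^m$ with at least one entry equal to $D$. At each *depth* $j\in\{1,\dots,D\}$, cut the cycle at the sites with $h_i\ge j$. This divides the factors into arcs. Attach a variable in $\mathbb Z_q$ to each arc at each depth, so that every factor carries $D$ variables. For arrays $z_i$ on $\mathbb Z_q^D$, let $G_h(z_1,\dots,z_m)$ be the sum of $\prod_iz_i$ over all the variables, each $z_i$ being evaluated at the variables that its factor carries.

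**Lemma 4.** *The one-level trace (5) is a sum of $O(B^m)$ terms $G_h(z_1,\dots,z_m)$. In each term, $z_i$ is obtained from $a_i$ by a linear map of cost $O(N\log N)$.*

*Proof.* Normalize the walk in (5) by $x_1=0$, and write

$$W=\mathbf 1[R<N]\,(N+\min_ix_i)-\mathbf 1[R<N]\max_ix_i.$$

Split the first term according to the first index $e$ at which the minimum is attained. Its conditions become $0<x_i-x_e<N$ for $i<e$ and $0\le x_i-x_e<N$ for $i>e$. Split the second term in the same way, using the maximum. Since $x_e$ is linear in the lags, the weights $N+x_e$ and $x_e$ can be expanded and absorbed into the sequences.

After translating $x_e$ to zero and rotating the labels, we are left with boundedly many forms

$$\sum_{k_1,\dots,k_m}\mathbf 1[x_{m+1}=0]\prod_{i=2}^m\mathbf 1[x_i\in\mathcal J_i]\prod_{i=1}^ma_i(k_i),\qquad x_i=-\sum_{i'<i}k_{i'},\tag{14}$$

where the $\mathcal J_i$ are intervals. A rotation of a profile is a profile, so it suffices to treat (14).

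For each $|k|<N$, fix one expansion $k=\sum_{j=1}^Dk^{(j)}B^{D-j}$ with $|k^{(j)}|<B$. Regard $a_i$ as an array indexed by such digit strings, equal to zero on the unused ones. Adding digits without carrying represents $x_i$ by the string

$$x_i^{(j)}=-\sum_{i'<i}k_{i'}^{(j)}\in[-mB,mB].$$

An integer has at most $(2m+1)^l$ expansions with $l$ digits in this range. Indeed, the last digit is determined modulo $B$, and we can continue inductively. In particular, $x_{m+1}=0$ leaves boundedly many possibilities for the string of $x_{m+1}$.

We claim that the strings with value in a given interval form a disjoint union of $O(B)$ classes, each specified by a prefix. Call a prefix *undecided* if it has completions both inside and outside the interval. If the prefix has length $l$ and value $V$, its completions lie within $2mB^{D-l}$ of $VB^{D-l}$. For an undecided prefix, this window contains an endpoint of the interval. There are therefore boundedly many possible $V$, and boundedly many undecided prefixes. Every string has a unique shortest decided prefix, which is empty or extends an undecided prefix by one digit. There are $O(B)$ of these, which proves the claim.

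Choose such a prefix, of length $h_i$, for each $2\le i\le m$. Choose also a string for $x_{m+1}$, and put $h_1=D$. There are $O(B^m)$ choices in all. For each choice, the conditions at depth $j$ say exactly that the sum of the $k_i^{(j)}$ over each arc equals a prescribed integer $c$ with $|c|\le2mB$.

The difference between this sum and $c$ has absolute value less than $q$. With $\zeta=e^{2\pi\mathrm i/q}$, the indicator of the condition is thus

$$\frac1q\sum_{\xi\in\mathbb Z_q}\zeta^{-\xi c}\prod_{i\in\text{arc}}\zeta^{\xi k_i^{(j)}}.$$

Take the $D$-dimensional Fourier transform of each $a_i$, and absorb each factor $q^{-1}\zeta^{-\xi c}$ into one array of its arc. The result is $G_h$. Each transform costs $O(q^D\log q)=O(N\log N)$. □

**Lemma 5.** *For any two profiles $h,h'$, the form $G_h\otimes G_{h'}$ can be evaluated at cost $O(q^{D\tau})$.*

*Proof.* A *segment* is a run of consecutive factors. A variable is *open* for a segment if it is carried both by a factor inside the segment and by a factor outside it. The *table* of the segment is the product of its arrays, summed over those of its variables that are not open.

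Start with the $m$ single factors, whose tables cost $O(q^{2D})$. Process the sites in increasing order of $\nu_i=\max\{h_i,h_i'\}$, each time merging the two segments that meet at the site. When two segments remain, take the inner product of their tables.

We claim that every segment so formed has at most $2D$ open variables. At any stage there is a number $\nu\ge0$ such that $\nu_i\le\nu$ at the processed sites and $\nu_i\ge\nu$ at the others. Consider a segment with end sites $e$ and $f$. These are unprocessed, and its interior sites are processed.

The arc of an open variable must pass through $e$ or $f$. On the first axis, the number of open variables at depth $j$ is therefore at most two. It is zero if $j\le\min\{h_e,h_f\}$, and at most one if $j\le\max\{h_e,h_f\}$. It is also at most one if $j>\nu$, because no interior site is then cut. The total on this axis is at most

$$D-\min\{h_e,h_f\}+\big(\nu-\max\{h_e,h_f\}\big)_+,\tag{15}$$

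and the same bound holds on the second axis with $h'$.

If $\max\{h_e,h_f\}$ and $\max\{h'_e,h'_f\}$ are both at least $\nu$, each axis contributes at most $D$. Otherwise we may suppose that $h'_e,h'_f<\nu$. Then $h_e,h_f\ge\nu$, and the two axes contribute at most $D-\nu$ and $D+\nu$. This proves the claim.

Now consider one merge. The variables of the two tables fall into four groups: those in the first table only, those in the second only, those shared and summed out, and those shared and kept. Let $s_1,s_2,s_3,t$ be the respective numbers of joint values. Variables in the first two groups remain open. The merge thus consists of $t$ products of an $s_1\times s_3$ matrix with an $s_3\times s_2$ matrix.

By the claim, each of $ts_1s_3$, $ts_2s_3$, and $ts_1s_2$ is at most $q^{2D}$. Hence $s=\min\{s_1,s_2,s_3\}\le q^D$. Cutting into square blocks of order $s$ gives the cost

$$O\left(\frac{ts_1s_2s_3}{s}\,s^{\tau-2}\right)=O\big(q^{2D}q^{D(\tau-2)}\big)=O(q^{D\tau}).$$

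There are $m-2$ merges, so the lemma follows. □

**Proof of Theorem 3.** By Lemma 4 and the product principle, the two-level trace is a sum of $O(B^{2m})$ forms $G_h\otimes G_{h'}$. The arguments of each form cost $O(N^2\log N)$, and its evaluation costs $O(N^\tau)$ by Lemma 5. The total is $O(N^{\tau+2m/D})$. Taking $\tau\le\omega+\epsilon/2$ and $D\ge4m/\epsilon$ gives the upper bound.

For the lower bound, suppose that $\operatorname{tr}A^m$ is computed at cost $C$. For every nonzero real symmetric $E$, the coefficient of $\lambda^2$ in $\operatorname{tr}(I_n+\lambda E)^m$ is positive. Hence $\operatorname{tr}A^m$ depends on all $n$ inputs, and $C\ge n-1$.

The coefficient of $\lambda^4$ in $\operatorname{tr}(I_n+\lambda A)^m$ is $\binom m4\operatorname{tr}A^4$. We recover it by interpolation at $m+1$ distinct nonzero real values of $\lambda$. Each substitution $A\mapsto I_n+\lambda A$ is invertible, so no denominator in the program becomes identically zero. This gives a program of cost $O(C+n)=O(C)$ that computes $\operatorname{tr}A^4$ on a nonempty open set. Theorem 2, with $n=N^2$ and $b=N$, completes the proof. □
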